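# Golf on the Grid, With Handicaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two tokens take simple random walks on $\mathbb Z^d$, $d\ge2$, and a player who pays for each step wants one of them to reach the origin. It is known that he should move the token of smaller *grade* (a Gittins index), and that the grade ranks tokens by Euclidean distance up to a bounded error. We identify that error. As $|x|\to\infty$, the grade of $x$ is an explicit function of $|x|+\rho(x/|x|)+O(|x|^{-1/2})$, where the "handicap" $\rho$ is a mean overshoot of the walk projected on the direction of $x$.

The handicap is continuous, but has a logarithmic cusp at every rational direction. Along each such direction we also find the next term, which shows that the exponent $1/2$ is sharp. As a consequence we locate the boundary of the point-source divisible sandpile of radius $r$ to within $O(r^{-1/2})$, improving the $O(1)$ of Levine and Peres.

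## 1 Introduction

A golfer with two balls on a perfectly flat course, and only one of them to sink, will naturally hit the one nearer the hole. If his strokes are very poor, so that each is a step of a random walk, he may have to change his mind often. But one would still expect him to hit whichever ball is nearer at the moment.

Let the course be the square grid, with the hole at the origin. Each stroke costs a dollar and sends the chosen ball to a random neighboring vertex. To keep the expected cost finite, the player may buy his way out at some enormous fixed price. One ball lies at $(n,0)$ and the other at $(m,m)$, where $n$ is large and $n<m\sqrt2<n+\frac17$. Which should he hit?

The answer is the farther one. In effect, a ball on an axis is half a unit farther from the hole than it looks, while a ball on a diagonal is only $1/(2\sqrt2)\approx0.354$ farther.

Dumitriu, Tetali and Winkler [3] showed that games of this kind are solved by a function $\gamma$ of the position of one ball, its *grade*: the right ball to hit is the one of smaller grade. Janson and Peres [9] found the leading behavior of $\gamma$ on $\mathbb Z^d$, and deduced that the nearer ball is right whenever the two distances differ by more than some constant. They left the remaining cases undecided, and reported numerical evidence of Winkler that the constant cannot be zero. So what does the grade measure, if not distance?

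It turns out that every direction $\theta$ carries a *handicap* $\rho(\theta)\in(0,\frac12]$, and that the grade ranks distant points by
$$|x|+\rho(x/|x|)+O(|x|^{-1/2}).$$
This is Theorem 5.1. It supplies the second-order term of the grade in every dimension $d\geq 2$.

The handicap is given by an explicit integral and is continuous, but every rational direction is a strict local maximum of it (Theorem 8.1). Along a rational ray we compute one more term, of order exactly $|x|^{-1/2}$, whose coefficient involves $\zeta(3/2)$ (Theorem 9.1). Finally, the sublevel sets of the grade are the clusters of the divisible sandpile, so we obtain a shape theorem for that model with sharp error term (Theorem 9.4). Related work is discussed in Section 6.

## 2 Restarts

Throughout, $X_n$ is simple random walk on $\mathbb Z^d$ with $d\ge2$, the target is $0$, and each step costs $1$. We write $\hat x=x/|x|$. The letters $C,c$ denote positive constants depending only on $d$, unless we say otherwise.

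The grade $\gamma(z)$ is the least expected number of steps needed to get from $z$ to $0$, when the walk may be sent back to $z$ at any time free of charge. Given a finite set $A\subset\mathbb Z^d\setminus\{0,z\}$, start the walk at $z$ and put
$$T=\min\{n\ge1:X_n\notin A\},\qquad p=\Pr[X_T=0].$$
The strategy that restarts on leaving $A$ makes independent attempts until one succeeds, so its expected cost is $g(A)=\mathrm ET/p$. By [3, Theorems 6.1 and 9.1],
$$\gamma(z)=\min_A g(A)=g(A_z),\qquad\text{where } A_z=\{y\ne0:\gamma(y)<\gamma(z)\}.\tag{1}$$
We will compare the optimal set $A_z$ with the *Euclidean* set $B_z=\{y:0<|y|<|z|\}$.

Let $a$ be the potential kernel of the walk. Thus $a(0)=0$ and $\Delta a=\delta_0$, where $\Delta f(x)=\mathrm E_xf(X_1)-f(x)$. Its asymptotic expansion [6, 14] begins
$$a(x)=a_0(|x|)+q(\hat x)|x|^{-d}+O(|x|^{-d-1}),\tag{2}$$
where $q$ is a smooth function on the sphere and
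$$a_0(r)=\tfrac2\pi\left(\log r+\gamma_E+\tfrac32\log2\right)\quad(d=2),\qquad a_0(r)=\frac1{p_d}-\frac{2r^{2-d}}{(d-2)\omega_d}\quad(d\ge3).$$
Here $\gamma_E$ is Euler's constant, $\omega_d$ is the volume of the unit ball, and $p_d$ is the probability that the walk never returns to its start. In all cases $a_0'(r)=2/(\omega_dr^{d-1})$. Put
$$F(r)=\omega_dr^da_0(r)-r^2,\qquad\text{so that}\qquad F'(r)=d\,\omega_dr^{d-1}a_0(r).$$
For large $r$ the function $F$ is increasing and $F''/F'=O(1/r)$. For large $|x|$ we may therefore define the *effective distance*
$$R(x)=F^{-1}(\gamma(x)).$$

In this notation the results of Janson and Peres [9, Theorems 1.3 and 1.4] read $R(x)=|x|+O(1)$. In particular there is a constant $K\geq1$ such that, for large $|z|$,
$$\{0<|y|<|z|-K\}\subset A_z\subset\{|y|<|z|+K\}.\tag{3}$$

## 3 The Handicap

Fix a unit vector $\theta$ and let $S_n=(X_n-X_0)\cdot\theta$. This is a symmetric walk on the line, with steps of size at most $1$ and variance $1/d$. Let $H$ be its first positive value, that is, its ladder height. The *handicap* of $\theta$ is
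$$\rho=\rho(\theta)=\frac{\mathrm EH^2}{2\,\mathrm EH}.$$
We have $0<H\le1$, so $0<\rho\le\frac12$. Also $\mathrm EH\ge c$, since the first step is at least $1/\sqrt d$ with probability at least $1/(2d)$.

On an axis $H=1$ and $\rho=\frac12$. On a main diagonal $H=1/\sqrt d$ and $\rho=1/(2\sqrt d)$.

For real $t$, let $\tau$ be the first $n\ge0$ with $t+S_n>0$, and define
$$\Psi(t)=\mathrm E\,(t+S_\tau-\rho)^2 .$$
Our choice of $\rho$ is exactly the one that gives $\Psi$ the following properties.

**Lemma 3.1.**

1. *$\Psi(t)\le(t-\rho)^2$, with equality for $t\ge0$.*
2. *$\mathrm E\Psi(t+S_1)\ge\Psi(t)$, with equality for $t\le0$.*
3. *$\Psi$ is locally Lipschitz, and $\Psi'(t)=2\,\mathrm E[t+S_\tau-\rho]$ for almost every $t$. On each half-line $(-\infty,b]$, $\Psi$ is bounded and Lipschitz, uniformly in $\theta$.*

*Proof.* Let $\varphi(t)=(t-\rho)^2-\Psi(t)$, which vanishes for $t>0$. For $t\le0$ we have $\Psi(t)=\mathrm E\Psi(t+H)$. By the definition of $\rho$,
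$$\mathrm E(t+H-\rho)^2=(t-\rho)^2+2t\,\mathrm EH .$$
Hence $\varphi(t)=\mathrm E\varphi(t+H)-2t\,\mathrm EH$ for $t\le 0$. Let $W_k$ be a sum of $k$ independent copies of $H$. Iterating, we find that for all $t$,
$$\varphi(t)=2\,\mathrm EH\sum_{k\ge0}\mathrm E\max(0,-t-W_k).$$
So $\varphi$ is nonnegative, nonincreasing, convex, and zero on $[0,\infty)$. This proves (1).

For almost every $t$, Wald's identity gives $\varphi'(t)=-2\,\mathrm EH\sum_k\Pr[t+W_k\le0]=-2\,\mathrm ES_\tau$. Since $t+S_\tau\in(0,1]$ when $t\le0$, assertion (3) follows.

Finally,
$$\mathrm E\Psi(t+S_1)-\Psi(t)=\tfrac1d-\mathrm E\varphi(t+S_1)+\varphi(t).$$
This is zero for $t\le0$ by the Markov property. It is nondecreasing for $t\ge0$, because there $\varphi(t)=0$ and $\mathrm E\varphi(t+S_1)$ is nonincreasing. This proves (2). □

## 4 The Grade as an Overshoot

Fix $z$ with $N=|z|$ large, put $\theta=\hat z$, and let $A$ be *either* $A_z$ *or* $B_z$. We study a single attempt from $z$. Write
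$$J_n=(X_n-z)\cdot\theta,\qquad L_n=\max_{k\le n}|X_k-z|,\qquad J=J_T,\qquad L=L_T .$$
The *overshoot* is $D=|X_T|-N$ if $X_T\ne0$, and $D=0$ if $X_T=0$. By (3), $-K\le D\le K+1$. When $A=B_z$ we have $0\le D\le1$.

Expanding $|X_T|^2$ in two ways gives
$$D-J=\frac{|X_T-z|^2-D^2}{2N}\qquad\text{if }X_T\ne0.\tag{4}$$
If $X_T=0$ then $L\ge N=D-J$. So in all cases
$$0\le D-J\le L^2/N.\tag{5}$$

Most attempts end close to where they began.

**Lemma 4.1.** *For $\ell\ge1$ we have $\Pr[L\ge\ell]\le C/\ell$. Moreover $\mathrm ET\le CN$.*

*Proof.* Let $\sigma$ be the earlier of $T$ and the first time that $L_n\ge\ell$. Put $M_n=K+1-J_n$, so that $0\le M_\sigma\le K+2+\ell$. The processes $M_n$, $dM_n^2-n$ and $|X_n-z|^2-n$ are martingales. Therefore
$$\ell^2\Pr[L\ge\ell]\le\mathrm E|X_\sigma-z|^2=\mathrm E\sigma\le d\,\mathrm EM_\sigma^2\le d(K+2+\ell)(K+1).$$
Since $L<3N$, taking $\ell=3N$ gives the bound on $\mathrm ET$. □

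We will use three immediate consequences:
$$p\le C/N,\qquad \mathrm EL\le C\log N,\qquad \mathrm E\min(1,L^2/\ell^2)\le C/\ell\quad(\ell\ge1).\tag{6}$$

The cost of a strategy depends on the very rare attempts that reach the origin. Nevertheless it can be read off from the first two moments of the overshoot.

**Lemma 4.2.** *We have $\mathrm ED\ge c$, and*
$$F^{-1}(g(A))=N+\frac{\mathrm ED^2}{2\,\mathrm ED}+O\Big(\frac{\log N}N\Big).$$

*Proof.* Write $\mu_k=\mathrm ED^k$. Stopping the martingale $|X_n|^2-n$ at $T$ gives
$$\mathrm ET+pN^2=2N\mu_1+\mu_2 .$$
Stopping $a(X_n)$ at $T$ and using (2) gives
$$p\,a(z)=\mathrm E[a(X_T)-a(z);\,X_T\ne0]=a_0'(N)\mu_1+\tfrac12a_0''(N)\mu_2+O\big(N^{-d-1}(1+\mathrm EL)\big).$$
Multiply by $\omega_dN^d$ and apply (2) and (6). We get
$$p\,\omega_dN^da_0(N)=2N\mu_1-(d-1)\mu_2+O(N^{-1}\log N).$$
Since $\mathrm ET=p\,g(A)$, it follows that
$$p\,\big(g(A)-F(N)\big)=d\mu_2+O(N^{-1}\log N),\qquad p\,F'(N)=2d\mu_1+O(N^{-1}).\tag{7}$$

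Choose a unit lattice vector $w$ with $w\cdot\theta\ge1/\sqrt d$. If the first $\lceil K\sqrt d\,\rceil$ steps all equal $w$, the attempt ends during those steps with $D\ge1/\sqrt d$. Hence $\mu_2\ge c$.

For $A=B_z$ this gives $\mu_1\ge\mu_2\ge c$. For $A=A_z$ we know from [9] that $g(A)-F(N)\le CF'(N)$, and then (7) forces $\mu_1\ge c$. We may now divide the two equations in (7), obtaining
$$\frac{g(A)-F(N)}{F'(N)}=\frac{\mu_2}{2\mu_1}+O(N^{-1}\log N).$$
The right side is bounded and $F''/F'=O(1/r)$, so the lemma follows. □

## 5 An Optimal Strategy for the Grid

Lemma 4.2 says that the player is trying to minimize $\mathrm ED^2/(2\,\mathrm ED)$. On a flat boundary, Lemma 3.1 says that he can do no better than $\rho$. It remains to account for the curvature of the sphere.

**Theorem 5.1.** *For every $d\ge2$, as $|z|\to\infty$,*
$$R(z)=|z|+\rho(\hat z)+O(|z|^{-1/2}),$$
*uniformly in the direction of $z$. The same estimate holds for $F^{-1}(g(B_z))$.*

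*Proof.* By Lemma 3.1, $\Psi(J_n)$ is a submartingale and is bounded up to time $T$. Hence
$$\mathrm E\Psi(J)\ge\Psi(0)=\rho^2 .$$
When $A=B_z$ we have $J_n\le0$ for all $n<T$, so equality holds.

By (5), (6) and Lemma 3.1(3),
$$\mathrm E|\Psi(D)-\Psi(J)|\le C\,\mathrm E\min(1,L^2/N)\le CN^{-1/2}.$$
Also $(D-\rho)^2\ge\Psi(D)$, with equality when $A=B_z$, since then $D\ge0$. Combining these facts,
$$\mathrm ED^2-2\rho\,\mathrm ED\ge-CN^{-1/2}\ \text{ for }A_z,\qquad \mathrm ED^2-2\rho\,\mathrm ED\le CN^{-1/2}\ \text{ for }B_z .$$
Divide by $2\,\mathrm ED\ge c$, and apply Lemma 4.2 and (1):
$$N+\rho-CN^{-1/2}\le F^{-1}(g(A_z))\le F^{-1}(g(B_z))\le N+\rho+CN^{-1/2}.\qquad□$$

Written out, the theorem says that in the plane
$$\begin{aligned}\gamma(x)={}&2|x|^2\log|x|+(2\gamma_E+3\log2-1)|x|^2\\&+\rho(\hat x)\,|x|\,(4\log|x|+4\gamma_E+6\log2)+O(|x|^{1/2}\log|x|),\end{aligned}$$
while for $d\ge3$,
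$$\gamma(x)=\frac{\omega_d}{p_d}\Big(|x|^d+d\,\rho(\hat x)|x|^{d-1}\Big)-\frac d{d-2}|x|^2+O(|x|^{d-3/2}).$$

Far from the hole, then, the player should add to each ball's distance the handicap of its direction, and hit the ball with the smaller total. This is correct unless the totals agree to within $O(|x|^{-1/2})$. Since $\frac12-\frac1{2\sqrt2}>\frac17$, the puzzle in the introduction is settled.

**Remark 5.2.** The Euclidean restart rule was suggested by the authors of [3], as reported in [9]. It makes wrong decisions in a shell of positive width, yet by Theorem 5.1 its cost has the optimal second-order term. Its mistakes occur in directions away from $\hat z$, which an attempt rarely reaches.

## 6 The Handicap and the Continuity Correction

The quantity $\mathrm EH^2/(2\,\mathrm EH)$ has a long history in sequential analysis, where it is the amount by which a barrier must be moved for Brownian motion to imitate a random walk. See Siegmund [13], who also gave the integral formula of the next section for suitably nonlattice walks.

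Chernoff and Petkau [2] studied a similar shift in *optimal stopping* boundaries. Hogan [8] identified it as an overshoot term, and Lai, Yao and AitSahlia [11] developed the theory further. That work concerns a walk in one space dimension. Lemma 3.1 is a version of their idea, and we claim no novelty for it.

In several dimensions, Jiang and Kennedy [10] found the first-order correction to harmonic measure in a fixed planar domain, for a rotationally invariant walk. They observed in simulations that on a lattice the correction depends on orientation. Feldman and Smart [4] studied a different discrete free boundary problem, in which the effective boundary condition is singular at rational normals.

For our problem, the closest results are the $O(1)$ bounds of Janson and Peres [9] for the grade and of Levine and Peres [12] for the divisible sandpile. We use both as inputs, and our use of the potential kernel in Lemma 4.2 follows their lead.

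## 7 Computing the Handicap

Our projected walks have purely atomic steps, and may be lattice or not, so we include a proof of the integral formula.

**Theorem 7.1.** *For every unit vector $\theta$,*
$$\rho(\theta)=-\frac1\pi\int_0^\infty\log\Big(\frac4{t^2}\sum_{j=1}^d\sin^2\frac{t\theta_j}2\Big)\frac{dt}{t^2},$$
*and $\rho(\theta)\ge1/\sqrt{8d}$. If $\delta=|\theta-\theta'|\le\frac12$, then $|\rho(\theta)-\rho(\theta')|\le C\delta\log(1/\delta)$.*

*Proof.* Let $\chi(w)=\mathrm Ee^{iwH}$. For a symmetric walk, the Wiener–Hopf factorization [5, §XVIII.3] reads
$$\frac2d\sum_j\sin^2\frac{t\theta_j}2=1-\mathrm Ee^{itS_1}=b\,|1-\chi(t)|^2\qquad(t\in\mathbb R),$$
for a constant $b\in(0,1]$. Letting $t\to0$ shows that $b(\mathrm EH)^2=1/(2d)$. Hence $\rho\ge\frac12\mathrm EH\ge1/\sqrt{8d}$.

Put $f(w)=(1-\chi(w))/(-iw\,\mathrm EH)$. On the real line $|f|\le1$, and $|f(t)|^2$ is the argument of the logarithm in the theorem. The numerator and denominator of $f$ have positive real part in the upper half-plane, so both are outer functions [7, Ch. II]. Therefore, for $y>0$,
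$$\log f(iy)=\frac y\pi\int_0^\infty\frac{\log|f(t)|^2}{t^2+y^2}\,dt .$$
Since $f(iy)=1-\rho y+O(y^2)$, the formula follows on dividing by $y$ and letting $y\downarrow0$.

For the last assertion, run the walk from $0$ until $X_n\cdot\theta'>0$. Let $H'$ be the final value of $X_n\cdot\theta'$, and let $L'$ be the largest value of $|X_n|$. The proof of Lemma 4.1 gives $\Pr[L'\ge\ell]\le C/\ell$.

Let $\sigma$ be the earlier of the final time and the first time that $|X_n|\ge1/\delta$. Up to time $\sigma$ we have $X_n\cdot\theta\le3$. With $\Psi$ the function belonging to $\theta$, Lemma 3.1 gives $\mathrm E\Psi(X_\sigma\cdot\theta)\ge\rho(\theta)^2$ and
$$\mathrm E|\Psi(X_\sigma\cdot\theta)-\Psi(H')|\le C\,\mathrm E\min(1,\delta L')\le C\delta\log(1/\delta).$$
As $\Psi(H')=(H'-\rho(\theta))^2$, we conclude that $2\,\mathrm EH'\,(\rho(\theta')-\rho(\theta))\ge-C\delta\log(1/\delta)$. Now exchange $\theta$ and $\theta'$. □

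In a rational direction the factorization is that of a polynomial. For the knight's move $(2,1)$, for example, $\sqrt5H$ equals $2$ with probability $(3-\sqrt5)/2$ and equals $1$ otherwise. This gives $\rho=\frac1{\sqrt5}-\frac1{10}\approx0.347$, less than the handicap of either the axis or the diagonal.

## 8 Directions of Extreme Handicap

Since $H\le\max_j|\theta_j|$, the handicap attains its maximum $\frac12$ on the axes and nowhere else. Its local maxima are much more plentiful. Call $v\in\mathbb Z^d$ *primitive* if its coordinates have greatest common divisor $1$, and call $\hat v$ a *rational* direction.

**Theorem 8.1.** *Let $v$ be primitive. As $\delta=|\theta-\hat v|\to0$,*
$$\rho(\theta)=\rho(\hat v)-\frac{\delta\log(1/\delta)}{\pi|v|}+O(\delta),$$
*with an implied constant depending on $v$. In particular, every rational direction is a strict local maximum of $\rho$.*

*Proof.* Let $\Lambda(w)=\log\sum_j\sin^2(w_j/2)$, which is even and $2\pi\mathbb Z^d$-periodic. By Theorem 7.1,
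$$\pi\big(\rho(\hat v)-\rho(\theta)\big)=\int_0^\infty\big(\Lambda(t\theta)-\Lambda(t\hat v)\big)\frac{dt}{t^2}.\tag{8}$$
Put $\lambda=2\pi|v|$. The segment $\{s\hat v:|s|\le\lambda/2\}$ meets $2\pi\mathbb Z^d$ only at $0$. On a small convex neighborhood of this segment we can therefore write $\Lambda(w)=\log|w|^2+Q(w)$, where $Q$ is even and has Lipschitz gradient. In particular $\nabla Q(0)=0$, so the range $t\le\lambda/2$ contributes $O(\delta)$ to (8).

Divide the remaining range into intervals $t=k\lambda+s$, $|s|\le\lambda/2$, for $k\ge1$. Fix a small $\varepsilon=\varepsilon(v)>0$. The singularities of $\Lambda$ are logarithmic, so the integral of $|\Lambda|$ along any segment of length $\lambda$ is bounded. The intervals with $k>\varepsilon/\delta$ thus contribute $O(\delta)$ in all.

For $k\le\varepsilon/\delta$, the point $t\theta-2\pi kv=s\theta+k\lambda(\theta-\hat v)$ lies in our neighborhood, and its squared length is $s^2+tk\lambda\delta^2$. Hence
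$$\Lambda(t\theta)-\Lambda(t\hat v)=\log\Big(1+\frac{tk\lambda\delta^2}{s^2}\Big)+k\lambda\,\nabla Q(s\hat v)\cdot(\theta-\hat v)+O(\delta+k^2\delta^2).$$
On this interval $t=k\lambda(1+O(1/k))$. The middle term is $O(k\delta)$ and is odd in $s$. For the first term we use
$$\int_{-\lambda/2}^{\lambda/2}\log(1+\eta^2/s^2)\,ds=2\pi\eta+O(\eta^2),$$
together with monotonicity in $\eta\geq0$. The $k$th interval therefore contributes
$$\frac{2\pi k\lambda\delta}{(k\lambda)^2}+O\Big(\frac\delta{k^2}+\delta^2\Big)=\frac\delta{k|v|}+O\Big(\frac\delta{k^2}+\delta^2\Big).$$
Summing over $k\le\varepsilon/\delta$ completes the proof. □

So the minimum handicap $\rho_*$ is attained only in irrational directions. Comparison with the main diagonal gives
$$\frac1{\sqrt{8d}}\le\rho_*<\frac1{2\sqrt d}.$$
We can now say how much farther away the better ball can be.

**Corollary 8.2.** *We have*
$$\limsup_{|x|\to\infty}\ \max\{|y|-|x|:\gamma(y)\le\gamma(x)\}=\tfrac12-\rho_* .$$
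*In particular, sufficiently far from the hole a lead of half a unit is decisive. No smaller lead has this property in every dimension.*

*Proof.* The upper bound is immediate from Theorem 5.1. For the lower bound, since $\rho$ is continuous, it suffices to find lattice points of nearly any prescribed direction and nearly any prescribed large length $r$.

Perturb the direction to a $\theta$ with $\theta_1/\theta_2$ irrational. Given $\varepsilon>0$, there is a finite set of lattice vectors $w$ for which the numbers $w\cdot\theta$ are $\varepsilon$-dense in $[-\sqrt d,\sqrt d\,]$. Adding a suitable $w$ to the lattice point nearest $r\theta$ gives a point $y$ with $\big||y|-r\big|\le\varepsilon+o(1)$ and $\hat y\to\theta$. □

## 9 Rays and Sandpiles

### 9.1 Rational Rays

Could the error in Theorem 5.1 be an artifact of the proof? Perpendicular to a rational direction the lattice is arranged in evenly spaced layers. The sphere cuts through these layers at distances of order $\sqrt N$ from $z$, and an attempt travels that far with probability of order $N^{-1/2}$. We now compute the effect.

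**Theorem 9.1.** *Fix a primitive $v\in\mathbb Z^d$, $d\geq2$. For $z=nv$, as $n\to\infty$,*
$$R(z)=|z|+\rho(\hat v)-\frac{c_d+o(1)}{|v|^{3/2}\,|z|^{1/2}},\qquad\text{where } c_d=\frac{\zeta(3/2)\,\Gamma(d/2)}{\sqrt2\,\pi^{3/2}\,\Gamma((d-1)/2)} .$$

In the plane, $c_2=\zeta(3/2)/(\sqrt2\,\pi^2)\approx0.187$.

*Proof.* We keep the notation of Section 4, and allow constants to depend on $v$. Put $h=1/|v|$, so that the steps of $S_n$ generate the group $h\mathbb Z$. With $\{\cdot\}$ denoting fractional part, define the $h$-periodic function
$$\beta(t)=h^2\{t/h\}(1-\{t/h\}).$$
We need two lemmas. The first refines the comparison made in Section 5.

**Lemma 9.2.** *We have $\mathrm ED^2-2\rho\,\mathrm ED\ge-\mathrm E\beta(D)-O(N^{-1}\log N)$. When $A=B_z$, equality holds up to the error term.*

*Proof.* Let $\Theta=\Psi+\beta$. Then $\Theta(0)=\rho^2$, and $\Theta$ inherits property (2) of Lemma 3.1, because $\beta(t+S_1)=\beta(t)$. We claim that for some $\alpha>0$,
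$$|\Theta'(t)|\le Ce^{\alpha t}\qquad\text{for almost every }t\le K+2.\tag{9}$$

Write $h$ as a sum of steps of $S_n$, and take the negative steps first. This shows that $\Pr[H=h]>0$, so $H/h$ is a bounded, aperiodic, integer-valued variable. For $t=s-jh$ with $0<s<h$ and $j\geq1$, we have $t+S_\tau=s+hO_j$, where $O_j\ge0$ is the overshoot of level $j$ by the renewal process with increments $H/h$.

As $j\to\infty$, $\Pr[O_j=i]$ converges exponentially fast to $h\Pr[H>ih]/\mathrm EH$. Under this limit law, $hO_j$ has mean $\rho-h/2$. Lemma 3.1(3) now gives $\Psi'(t)=2s-h+O(e^{\alpha t})$. Since $\beta'(t)=h-2s$, we have (9).

Let $D_n=|X_n|-N$. For $n<T$,
$$D_{n+1}=D_n+(X_{n+1}-X_n)\cdot\theta+O\big((1+L_n)/N\big).$$
By (9), the conditional drift of $\Theta(D_n)$ is therefore at least $-Ce^{\alpha D_n}(1+L_n)/N$. When $A=B_z$ we have $D_n\le0$ for $n<T$, and the drift is also at most $Ce^{\alpha D_n}(1+L_n)/N$.

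We next sum these errors. The increment of $D_n$ has nonnegative conditional mean by convexity, and is at least $1/\sqrt d$ with probability at least $1/(2d)$. So $e^{\alpha D_n}$ has drift at least $c\,e^{\alpha D_n}$. It is bounded up to time $T$, and hence $\mathrm E\sum_{n<T}e^{\alpha D_n}\le C$ from any starting point in $A\cup\{z\}$. The strong Markov property and Lemma 4.1 then give
$$\mathrm E\sum_{n<T}e^{\alpha D_n}\mathbf 1[L_n\ge\ell]\le C/\ell .$$
Summing over integers $1\le\ell\le3N$, we find that the total error is $O(N^{-1}\log N)$.

Finally, $D_T=D$ except with probability $p\le C/N$. Thus $\mathrm E\Theta(D)\ge\rho^2-O(N^{-1}\log N)$, with equality up to the error for $B_z$. The lemma follows because $(D-\rho)^2\ge\Theta(D)-\beta(D)$, again with equality for $B_z$. □

The second lemma rests on the fact that the sideways displacement of an attempt has a Cauchy tail, whose weight is proportional to $\mathrm ED$.

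**Lemma 9.3.** *For either choice of $A$, $\ \mathrm E\beta(D)=\big(2c_dh^{3/2}+o(1)\big)N^{-1/2}\,\mathrm ED$.*

*Proof.* Let $Y=X_T-z-J\theta$ be the sideways displacement. Since $J\in h\mathbb Z$, equations (4) and (5) give
$$\big|\beta(D)-\beta(|Y|^2/2N)\big|\le C/N+C\min(1,L^4/N^3).$$
(This is trivial when $X_T=0$, for then $L\ge N$.) By (6), the right side has expectation $O(N^{-3/4})$. So we may replace $\beta(D)$ by $\beta(|Y|^2/2N)$.

Fix $\xi\perp\theta$, put $k=\xi/\sqrt N$, and let $f(y)=\exp\big((ik+|k|\theta)\cdot(y-z)\big)$. In this paragraph constants may depend on $\xi$. The squares of the coordinates of $ik+|k|\theta$ sum to zero, so $\Delta f=O(|k|^4)f$. Also $f(X_n)$ is bounded up to time $T$. Since $\mathrm ET\le CN$, we get
$$\mathrm E\big[e^{|k|J}\cos(k\cdot Y)\big]=1+O(1/N).$$
By (5), $e^{|k|J}=1+|k|D+O\big(N^{-1}+\min(1,L^2/N^{3/2})\big)$. By (6), $\mathrm E\big[|k||D|(1-\cos(k\cdot Y))\big]=O(1/N)$. Therefore
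$$\mathrm E[1-\cos(k\cdot Y)]=|k|\,\mathrm ED+O(N^{-3/4}).$$

Let $\Pi_N$ be the symmetrized law of $Y/\sqrt N$, multiplied by $\sqrt N/\mathrm ED$. We have shown that
$$\int(1-\cos(\xi\cdot\eta))\,\Pi_N(d\eta)\to|\xi|\qquad\text{for every }\xi\perp\theta .$$
So the compound Poisson laws with jump measures $\Pi_N$ converge to the standard Cauchy law on $\theta^\perp$. Its Lévy measure $\Pi$ has density $\Gamma(d/2)\pi^{-d/2}|\eta|^{-d}$, and hence
$$\Pi(|\eta|>\ell)=\frac\kappa\ell,\qquad\kappa=\frac{2\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)} .$$

Convergence of infinitely divisible laws implies convergence of their Lévy measures against bounded continuous functions that vanish near $0$ [15, Theorem 8.7]. Near $0$ we have $\beta(|\eta|^2/2)\le|\eta|^2$, and (6) gives $\int_{|\eta|\le\varepsilon}|\eta|^2\,d\Pi_N\le C\varepsilon$ for large $N$. Consequently
$$\int\beta(|\eta|^2/2)\,d\Pi_N\to\kappa\int_0^\infty\beta(\ell^2/2)\frac{d\ell}{\ell^2}=\frac{\kappa h^{3/2}}{2^{3/2}}\int_0^\infty\frac{\{s\}(1-\{s\})}{s^{3/2}}\,ds .$$
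To evaluate the last integral, use
$$\{s\}(1-\{s\})=\sum_{j\ge1}\frac{1-\cos2\pi js}{\pi^2j^2},\qquad\int_0^\infty\frac{1-\cos2\pi js}{s^{3/2}}\,ds=2\pi\sqrt j .$$
The integral equals $\frac2\pi\zeta(3/2)$, so the limit is $2c_dh^{3/2}$. □

Together the two lemmas give
$$\frac{\mathrm ED^2}{2\,\mathrm ED}\ge\rho-\big(c_dh^{3/2}+o(1)\big)N^{-1/2}$$
for $A_z$, with equality for $B_z$. Lemma 4.2 and the inequality $g(A_z)\le g(B_z)$ complete the proof of Theorem 9.1. □

### 9.2 The Divisible Sandpile

Put mass $m$ at the origin. Any site holding more than one unit keeps one unit and shares the rest equally among its neighbors, and this is repeated indefinitely. Let $u(x)$ be the total mass emitted by $x$.

Levine and Peres [12] show that $u$ has finite support, that the final configuration $\nu=m\delta_0+\Delta u$ satisfies $0\le\nu\le1$, and that $\nu=1$ wherever $u>0$. Write $m=\omega_dr^d$, and let $\Omega_m=\{\nu=1\}$ be the set of full sites. Their Theorem 1.3 says that
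$$\{|x|<r-C\}\subset\Omega_m\subset\{|x|<r+C\}.\tag{10}$$

**Theorem 9.4.** *For $d\ge2$ and large $r$,*
$$\{x:|x|+\rho(\hat x)\le r-Cr^{-1/2}\}\ \subset\ \Omega_m\setminus\{0\}\ \subset\ \{x:|x|+\rho(\hat x)\le r+Cr^{-1/2}\},$$
*where $x$ ranges over $\mathbb Z^d\setminus\{0\}$. The error $r^{-1/2}$ cannot be replaced by $o(r^{-1/2})$.*

*Proof.* We first show that the sandpile fills the sites in order of grade:
$$x\in\Omega_m\iff\gamma(x)\le u(0)\qquad(x\ne0).\tag{11}$$
This is a point-source form of the optimal stopping description of $u$ given by Bou-Rabee, Peres and Sava-Huss [1]. For an attempt from $x$ using any finite set $A$ as in Section 2,
$$\mathrm Eu(X_T)=u(x)+\mathrm E\sum_{n<T}\nu(X_n).$$

If $\nu(x)<1$, then $u(x)=0$ and the right side is less than $\mathrm ET$. The left side is at least $p\,u(0)$. Taking $A=A_x$ gives $\gamma(x)>u(0)$.

If $\nu(x)=1$, take $A=\{u>0\}\setminus\{0,x\}$. The right side equals $u(x)+\mathrm ET$, and the left side is at most $p\,u(0)+u(x)$. So $\gamma(x)\le g(A)\le u(0)$. This proves (11).

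Next we find $u(0)$. The function $u(x)+m\,a(x)-|x|^2$ has Laplacian $\nu-1$, so it is harmonic on $\Omega_m$. Let $Z$ be the point at which a walk from $0$ leaves $\Omega_m$. Then $u(Z)=0$, and so
$$u(0)=\mathrm E\big[m\,a(Z)-|Z|^2\big].$$
By (10), $|Z|=r+O(1)$, and then $m\,a(Z)=m\,a_0(|Z|)+O(1)$ by (2). At $s=r$ the function $m\,a_0(s)-s^2$ has value $F(r)$ and derivative zero, and its second derivative is bounded nearby. Hence $u(0)=F(r)+O(1)$.

It follows from (11) that a distant site $x$ is full exactly when $R(x)\le F^{-1}(u(0))$, and that $F^{-1}(u(0))=r+O(1/r)$. The inclusions now follow from Theorem 5.1 for sites within bounded distance of the sphere of radius $r$, and from (10) for all other sites.

By Theorem 9.1, the site $(n,0,\dots,0)$ becomes full at $r=n+\frac12-(c_d+o(1))n^{-1/2}$. So the error term is sharp. □
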